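# Excess depression outperforms balance in spike-timing-dependent plasticity: storage capacity of a sparsely firing integrate-and-fire network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of discrete-time networks conclude that spike-timing-dependent plasticity (STDP) stores long sequences only if long-term potentiation (LTP) and long-term depression (LTD) cancel on average. We prove that in a continuous-time spiking network an excess of LTD does better than balance. The model has $N$ fully connected leaky integrate-and-fire neurons with signed weights, a constant drive and no delays. It learns a Poisson spike pattern of rate $f$ in one pass of additive pair-based STDP, with a window of finite width whose LTP part is nonincreasing. We take the sparse limit $f\to0$, $fN\ge(\log N)^6$. When the mean excess $\epsilon$ of LTD is bounded and much larger than $\log(1/f)/(fN)$, we find the sharp asymptotic storage capacity. Below it, every sufficiently accurate cue starts a replay that lasts forever, at a speed set by the drive. Above it, replay fails at once. The capacity is of order $N/\log(1/f)$ spikes per neuron as long as $\epsilon f\sqrt N$ is bounded. When the replay speed is optimized, a small excess of LTD gives a strictly larger capacity than exact balance or any excess of LTP.

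## I. Introduction

Experiments show that the order of pre- and postsynaptic spikes decides whether a synapse is potentiated or depressed [1,2]. Learning rules that depend on spike timing can store spatio-temporal patterns [3,4], and the ratio of LTD to LTP is known to be critical. Song, Miller and Abbott needed a slight excess of LTD to obtain stable synaptic competition [5]. Theories of sequence memory ask instead for balance, which cancels the contribution of the mean firing rate [4,6].

Matsumoto and Okada asked how precise this balance must be [7]. They applied statistical neurodynamics to binary neurons updated synchronously. They found that fluctuations of LTD with variance $\delta^2$ only reduce the capacity like $1/\delta^2$, whereas a nonzero mean imbalance makes the cross-talk diverge. In a companion paper, a mean imbalance $\epsilon$ leaves a capacity per neuron of order $1/(N\epsilon)$ [8]. Their model puts spikes into 20 ms bins, so the speed of replay is fixed by the update rule.

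For spiking neurons in continuous time, the capacity of STDP has been measured by simulation [9]. Stable storage of long random spike trains has been shown numerically with weights optimized offline [10]. Rigorous capacity bounds exist for discrete-time models [11,12]. We know of no previous proof of a storage capacity for STDP in a continuous-time spiking network.

In this paper we prove such a result, with its sharp constant, for sparsely firing integrate-and-fire neurons without delays. We then use it to settle the question of balance in this model. The term that diverges in Ref. [7] acts, when LTD dominates, as a feedback that fixes the replay speed. This feedback also stabilizes slow replays. The speed that maximizes the capacity is always slow in this sense, and it is unstable under exact balance.

Several ingredients have precedents. The factor $2\log(1/f)$ is that of sparse Hebbian memories [13]. The quenched noise caused by an unbalanced rule appears in signal-to-noise analyses of static memories [14,15]. Controlling all small error sets at once goes back to Newman and to Komlós and Paturi [16]. Fast and slow pulses in integrate-and-fire chains, and slow pulses supported by inhibition, are known from continuum models [17]. Regulation of the rate by strong inhibition is the principle of balanced networks [18].

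## II. Model

The stored pattern consists of independent Poisson spike trains $\Pi_1,\dots,\Pi_N$ of rate $f$ on a circle $\mathbb T$, whose length $T$ is an even integer. We write

$$n=fT,\qquad k=fN,\qquad L=\log(1/f).$$

Thus $n$ is the mean number of stored spikes per neuron, and $k$ is the mean number of spikes per unit time in the network.

The LTP window $W_+\ge0$ is bounded and nonincreasing on $(0,1]$. The LTD window $W_-\ge0$ has bounded variation on $[-1,0)$. Both vanish elsewhere and have integral 1. The weights are $J_{ii}=0$ and

$$J_{ij}=\frac1k\sum_{s\in\Pi_i}\sum_{s'\in\Pi_j}\Big\{W_+(s-s')-(1+\epsilon+\delta g_{ss'})W_-(s-s')\Big\},\tag{1}$$

where the $g_{ss'}$ are independent standard Gaussian variables. This is the rule of Ref. [7] without time bins. Balance on average means $\epsilon=0$, and $\epsilon>0$ is an excess of LTD.

The potential of neuron $i$, measured from threshold, is

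$$u_i(t)=I+\sum_jJ_{ij}x_j(t)-Rz_i(t),\qquad x_i(t)=\sum_{t'<t}\psi(t-t'),\qquad z_i(t)=\sum_{t'<t}e^{-a(t-t')}.\tag{2}$$

The last two sums run over the spikes emitted by neuron $i$. The postsynaptic potential is $\psi(t)=e^{-at}-e^{-bt}$ for $t\ge0$ and zero for $t<0$, with $0<a<b$. A neuron fires at time $t$ if $u_i(t)\ge0$ and it has not fired in $(t-\rho,t)$. This is the leaky integrate-and-fire neuron with exponential synaptic currents, reset by subtraction, and a refractory period $\rho>0$. We assume $R\ge1$.

The parameters $f,T,\epsilon$ and the drive $I$ are deterministic and may depend on $N$. All others are fixed. Throughout, $N\to\infty$ with

$$f\to0,\qquad k\ge(\log N)^6,\qquad n=O(N/L),\qquad -1\le\epsilon\le O(1).\tag{3}$$

The rate $f$ may tend to zero arbitrarily slowly.

To define replay at a fixed speed $v>0$, we multiply network time by $v$. This replaces $\psi$ by $\psi_v(t)=\psi(t/v)$, and $a,b,\rho$ by $a/v,b/v,v\rho$. The following definitions use the rescaled time.

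A *cue* is any set of spikes imposed before time 0 that respects the refractory period and has at most $2k$ spikes in each cell $[m,m+1)$, $m\in\mathbb Z$. It may depend on the weights. From time 0 on, the network runs freely.

Extend the pattern periodically. With *phase* $c$, a stored spike $s$ is *due* at time $s-c$. The activity is *$(\eta,\zeta)$-faithful* on an interval if all but at most $\eta k$ exceptional neurons satisfy two conditions:

- Each spike of the neuron in the interval lies within $\zeta$ of one of its due times.
- If the closed $\zeta$-neighborhood of one of its due times lies in the interval, the neuron fires in that neighborhood.

The network has *accuracy $\zeta$ at time $t$* if its activity is $(\zeta,\zeta)$-faithful on $[t-1/\zeta,t]$ with some phase.

Replay at speed $v$ is *stable* if for every $\zeta>0$ there is $\zeta'>0$ such that the following holds with probability tending to 1. Some cue gives accuracy $\zeta'$ at time 0. Every cue that does so, with a phase $c$, gives accuracy $\zeta$ at all times $t\ge0$, with a phase within $\zeta(1+t)$ of $c$.

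## III. Theory

The mean weight is $-\mu/k$, where $\mu=\epsilon fn$. Let $\bar J=J-\mathrm E J$. Then

$$u_i=q_i-Rz_i-h,\qquad q_i=(\bar Jx)_i+\frac\mu kx_i,\qquad h=\mu X-I,\qquad X=\frac1k\sum_jx_j.\tag{4}$$

The term $h$ is an effective threshold common to all neurons. It corresponds to the compensation term of Ref. [7]. The term $q_i$ contains the signal and the cross-talk noise. In an ideal replay, the signal received by a neuron at its due time is

$$S(v)=\int_0^1W_+(y)\psi_v(y)\,dy.$$

With $\|\cdot\|$ denoting the $L^2$ norm, define

$$n_C(v)=\frac N{2L}\;\frac{S(v)^2}{\big[\|W_+\|^2+\big((1+\epsilon)^2+\delta^2\big)\|W_-\|^2\big]\|\psi_v\|^2+\epsilon^2f^2N\big(\int\psi_v\big)^2}.\tag{5}$$

**Theorem 1.** *Assume (3), fix $v>0$, and let $n/n_C(v)\to\kappa\in(0,\infty]$.*

*(a) If $\kappa<1$, $\epsilon k/L\to+\infty$ and $I/\mu\to v\int\psi$, then replay at speed $v$ is stable.*

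*(b) If $\kappa>1$, then for any $\epsilon$ and $I$ there is $\zeta>0$ such that, with probability tending to 1, no cue gives accuracy $\zeta$ at time 1.*

The drive needs no fine tuning. Changing it by a fixed factor changes the speed by that factor, and replay remains stable if the load stays below the capacity at the new speed. Without an excess of LTD, the possible speeds are restricted.

**Theorem 2.** *Assume (3), $\epsilon\le0$ and $n/n_C(v)\to\kappa\in(0,1)$. If replay at speed $v$ is stable for some drive $I$, then $|\epsilon|=O(L/k)$ and $S'(v)\le0$.*

Both theorems are proved in Appendix A.

## IV. Results

We first read off the dependence on the imbalance when $\epsilon\gg L/k$. The fluctuation $\delta$ enters only the first term of the denominator of (5), which gives the $1/\delta^2$ law of Ref. [7] for spiking neurons.

The mean excess changes the order of the capacity only through $\epsilon^2f^2N$. A fixed excess, such as 5%, leaves a capacity of order $N/L$ if $f=O(N^{-1/2})$. The capacity stops growing with $N$ only when $\epsilon^2f^2N\gg1$. At loads of order $N/L$, the network therefore tolerates an excess of LTD up to order $\min(1,\sqrt N/k)$, but an excess of LTP at most of order $L/k$.

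Next we compare different rules. For a given sequence $\epsilon=\epsilon_N$, call a loading rate $\alpha$ *attainable* if there is a speed $v$ with this property: for every $\alpha'\in(0,\alpha)$, replay at speed $v$ is stable for $n\sim\alpha'N/L$ with a suitable drive. Let $\alpha_C$ be the supremum of the attainable rates, with $\sup\emptyset=0$. Put

$$\alpha_0(v)=\frac{S(v)^2}{2\big[\|W_+\|^2+(1+\delta^2)\|W_-\|^2\big]\,v\|\psi\|^2}.$$

**Corollary.** *Assume (3). If $L/k\ll\epsilon\ll\min(1,\sqrt N/k)$, then $\alpha_C=\max_v\alpha_0(v)$. If $\epsilon\le0$, then*

$$\alpha_C\le\sup\{\alpha_0(v):S'(v)\le0\}<\max_v\alpha_0(v).$$

*Proof.* In the first case $n_C(v)\sim\alpha_0(v)N/L$, and Theorem 1 applies.

In the second case, let $\alpha>0$ be attainable at speed $v$. Pass to a subsequence along which $Ln_C(v)/N$ converges. By Theorem 1(b), the limit is at least $\alpha$. Theorem 2, applied at any $\alpha'<\alpha$, gives $S'(v)\le0$ and $|\epsilon|=O(L/k)$. The limit is therefore $\alpha_0(v)$, which proves the first inequality.

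Since $S(v)\le\min(1,Cv)$, the function $\alpha_0$ tends to zero as $v\to0$ and as $v\to\infty$. At every maximizer, $2vS'(v)=S(v)>0$. The supremum over the closed set $\{S'\le0\}$ is zero or attained, so it is strictly smaller than the maximum. ∎

As an example, take the rectangular window $W_+=1$ on $(0,1]$ and $b=2a$. With $y=a/v$,

$$S=\frac{(1-e^{-y})^2}{2y},\qquad \frac{S^2}{\|\psi_v\|^2}=\frac{3(1-e^{-y})^4}{y}.$$

The second expression has maximum $0.855$, at $e^y=1+4y$. The condition $S'(v)\le0$ means $e^y\le1+2y$, and on that range the maximum is $0.625$. A small excess of LTD thus raises the capacity by at least 36%.

For fast synapses the gain is unbounded. Keep this window, put $a=1$ and let $b\to\infty$. The condition $S'(v)\le0$ reads $\int_0^y\psi\le y\psi(y)$. It implies $1-(1+y)e^{-y}\le1/b$, so $y\to0$ and $S^2/\|\psi_v\|^2\le y/\|\psi\|^2\to0$. At $v=1$ the same ratio has a positive limit.

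## V. Discussion

We have found the storage capacity of one-pass STDP with an excess of LTD in a sparsely firing spiking network. In this model LTP and LTD need not cancel even on average, and exact balance is strictly suboptimal. The imbalance that favors memory has the same sign as the one required for synaptic competition in Ref. [5]. This does not contradict Refs. [7,8], which concern synchronous updating at a fixed firing rate.

The proof of Theorem 1(a) uses the sign of $\epsilon$ only through $\mu\to+\infty$. It therefore also covers a balanced rule with an added uniform coupling $-\mu/k$, where $1\ll\mu\ll k$. An excess of LTD supplies this feedback through the learning rule itself.

We have not treated transmission delays, which can destabilize strong feedback, nor sign constraints on the weights or weak cues. For $\epsilon\le0$ we have proved only an upper bound on the capacity.

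## Appendix A: Proofs of the theorems

We begin with a sketch. We bound the cross-talk for all states near the pattern simultaneously, so the dependence of the trajectory on the weights causes no difficulty (Lemmas 1–3). The rest is deterministic. The signal makes neurons fire in the stored order, and the feedback $h$ makes them fire at the right rate. Together these facts restore the timing. Without strong feedback, we construct an unstable wave and show that the network follows it.

### 1. Conventions

We work in rescaled time and write $\psi,a,b,\rho,S$ for the rescaled quantities. Put

$$W=W_+-(1+\epsilon)W_-,\qquad \Delta=\delta W_-,\qquad \bar w=\textstyle\int W,\qquad X_0=\int\psi.$$

Assume $\kappa<\infty$. The case $\kappa=\infty$ is treated at the end of Section 4. Then $T\to\infty$, $T=O(N^2)$, $\mu/k\to0$, and

$$2Ln\Big\{\frac{(\|W\|^2+\|\Delta\|^2)\|\psi\|^2}{N}+f^2\bar w^2X_0^2\Big\}\to\lambda^2,\qquad\lambda=\sqrt\kappa\,S.\tag{A1}$$

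In particular $Lfn\le Ck$ and $Lnf^2\bar w^2\le C$. Also, $|\mu|$ is of order $L^{-1}\min\{k|\epsilon|,1/(f|\epsilon|)\}$. Hence $|\mu|\to\infty$ if and only if $|\epsilon|k/L\to\infty$.

We choose $\zeta$ small, then $\eta$ small depending on $\zeta$, and finally let $N\to\infty$. We set

$$H=\lceil a^{-1}\log(1/\eta)\rceil,\qquad\gamma=\eta^{1/4}.$$

The constants $C,c_0,c_1$, and those in $O(\zeta)$, $O(\eta)$ and $O(\gamma)$, do not depend on $\zeta$, $\eta$ or $N$. Asymptotic symbols in $N$ may depend on $\zeta$ and $\eta$.

Besides the Chernoff and Bernstein inequalities, we use three standard facts [19].

- Campbell's formula: a centered Poisson process $\bar\Pi$ of rate $f$ satisfies $\log\mathrm E\exp\int g\,d\bar\Pi=f\int(e^g-1-g)\le f\int g^2e^{|g|}$.
- The Marcinkiewicz–Zygmund inequality: $\|\sum U_m\|_{L^p}\le C\sqrt p\,(\sum\|U_m\|_{L^p}^2)^{1/2}$ for independent centered $U_m$ and $p\ge2$.
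- The Gärtner–Ellis theorem: if $L^{-1}\log\mathrm Ee^{DLY}\to D^2s/2$ for all real $D$, with $s>0$, then $\mathrm P(Y>y)=f^{y^2/(2s)+o(1)}$ for $y>0$.

### 2. Cross-talk noise

Write $\bar J(A,B)=\sum_{i\in A,\,j\in B}\bar J_{ij}$.

**Lemma 1.** *There is $c_0>0$ with the following property. Fix $D>0$. Let $A,B$ be disjoint sets with $|A|\le\beta_1k$ and $|B|\le\beta_2k$, where $\beta_1,\beta_2$ are bounded. Let $\Omega_B$ be the event that the neurons of $B$ together have at most $c_0k/D$ stored spikes in each cell. For large $N$,*

$$\mathrm P\big(|\bar J(A,B)|\ge yk,\ \Omega_B\big)\le2\exp\big\{-DyLk+CD^2\beta_1\beta_2(1+\beta_1+\beta_2)Lk+k\big\}.$$

*Proof.* Put $\omega=\pm DL$. Let $\bar\Pi_A,\bar\Pi_B$ be the centered pooled spike processes of $A$ and $B$. Set $\tilde W=W+\omega\Delta^2/(2k)$, $\tilde w=\int\tilde W$ and $Y=\tilde W*\bar\Pi_B$. The average of $e^{\omega\bar J(A,B)}$ over the Gaussian variables is the exponential of

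$$\frac{\omega^2fn|A||B|\|\Delta\|^2}{2k^2}+\frac{\omega f\tilde w|B|}k\bar\Pi_A(\mathbb T)+\frac{\omega f\tilde w|A|}k\bar\Pi_B(\mathbb T)+\frac\omega k\int Y\,d\bar\Pi_A.$$

The first term is at most $CD^2\beta_1\beta_2Lk$. Apply Hölder's inequality with exponent 3 to the other three. Since $Lnf^2\tilde w^2\le C$ and $fL\to0$, Campbell's formula bounds the logarithmic moments of the two middle terms by $CD^2\beta_1\beta_2(\beta_1+\beta_2)Lk$.

For the last term put $G=3\omega Y/k$. If $c_0$ is small, then $|G|\le L/4$ on $\Omega_B$. Let $F=f|A|G^2e^{|G|}\mathbf 1\{|G|\le L/4\}$. Then

$$\mathrm E\Big[e^{\int G\,d\bar\Pi_A};\Omega_B\Big]\le\mathrm Ee^{\int F}\le\big(\mathrm Ee^{2F(0)}\big)^{T/2}.$$

The first step is Campbell's formula given $\Pi_B$. The second is Jensen's inequality over $s\in[0,2)$, because the variables $F(s+2m)$ are independent.

We use $e^{2F}-1\le C(F+F^3e^{2F})$. The variable $G(0)$ is a centered Poisson integral whose integrand and variance are $o(1)$. Differentiating Campbell's formula twice gives $\mathrm E[G^2e^{\pm G}]\le C\,\mathrm EG^2$. Hence $\mathrm EF\le CD^2\beta_1\beta_2f^2L^2$.

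Moreover $F=O(f^{3/4}L^2)\,Y_0^2/k$, where $Y_0=Y\mathbf 1\{|Y|\le k/(12D)\}$. By Bernstein's inequality, $Y_0/\sqrt k$ is sub-Gaussian uniformly in $N$. Thus $\mathrm E[F^3e^{2F}]=O(f^{9/4}L^6)=o(f^2)$.

Since $Tf^2\le Ck/L$, the logarithmic moment of the last term is at most $CD^2\beta_1\beta_2Lk+o(k)$. Markov's inequality completes the proof. ∎

A *frame* is one of the $T$ arcs $[m,m+3H+7]$. For a given frame we use the following notation.

- $P$ is the set of neurons with a stored spike in the frame, and $s_j$ is the first such spike of $j\in P$.
- $\hat x_j(t)=\mathbf 1_{j\in P}\,\psi(t-s_j)$ is the ideal state.
- $\Pi'$ is obtained by resampling the pattern inside the frame, with new Gaussian variables for the new pairs. Its centered weight matrix $Z$ has the law of $\bar J$ and is independent of $P$ and the $s_j$.
- $E_*$ is the set of $j\in P$ for which $\Pi_j\cup\Pi_j'$ has a point other than $s_j$ within distance 1 of the frame.

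Suppose $i\notin E_*$, $j\in P\setminus E_*$, and $s_j$ is at distance more than 1 from the ends of the frame. Comparing the pairs in (1) gives

$$\bar J_{ij}=Z_{ij}+\mathbf 1_{i\in P}\big\{k^{-1}W(s_i-s_j)+\Gamma_{ij}\big\},\qquad\Gamma_{ij}=-k^{-1}\Delta(s_i-s_j)g_{s_is_j}.\tag{A2}$$

Let $\|y\|_{(\ell)}$ be the mean of the $\lceil\ell\rceil$ largest values $|y_i|$. This is a norm, and fewer than $\ell$ coordinates exceed it.

**Lemma 2.** *With probability tending to 1, the following hold uniformly over all frames.*

*(a) $|E_*|=o(k)$. The number of $s_j$ in any subinterval of the frame is $k$ times its length, up to $o(k)$.*

*(b) Every vector $e$ satisfies $\|\bar Je\|_{(\eta k)}+\|Ze\|_{(\eta k)}\le C\sqrt\eta\,\max\{\|e\|_\infty,\|e\|_1/(\eta k)\}$.*

*(c) Every $e$ supported on $P$ satisfies $\sum_{i\in P}(|(Ze)_i|+|(\Gamma e)_i|)\le o(k)\|e\|_\infty$.*

*(d) Every $e$ supported on $P$ satisfies $\|\mathbf 1_{P^c}Ze\|_{(k/L)}\le C\sum_m\max_{s_j\in[m,m+1)}|e_j|$.*

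*(e) Fix a grid of mesh $\zeta$ in the frame, and let $\sigma$ be a grid point at distance at least $H$ from the left end. Among the neurons $i\notin P$, only $o(k)$ have $(Z\hat x(\sigma))_i>\lambda+\zeta$, and at least $k$ have $(Z\hat x(\sigma))_i>\lambda-\zeta$.*

*Proof.* It suffices that each assertion fail for a given frame with probability $O(N^{-3})$.

(a) This follows from Chernoff bounds, since $\mathrm E|E_*|=O(fk)$.

For (b)–(d) we make two reductions. First, a matrix with zero diagonal satisfies $\bar J(A,B)=4\,\mathrm E_{\mathcal R}\bar J(A\cap\mathcal R,B\setminus\mathcal R)$, where $\mathcal R$ is a uniformly random set of neurons. Uniform bounds for disjoint sets therefore extend to all sets. Second, by convexity and splitting according to sign, it suffices to take for $e$ the indicator of a set $B$. In (b) this uses that the extreme points of $\{\|e\|_\infty\le1,\ \|e\|_1\le\lceil\eta k\rceil\}$ are signed indicators.

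(b) There are at most $e^{2\eta Lk}$ sets of size at most $\lceil\eta k\rceil$. Take $D=\eta^{-1/2}$. For small $\eta$, the Poisson tail bound gives $\mathrm P(\Omega_B^c)\le Tf^{c_0\sqrt\eta k}$, so $\Omega_B$ holds for all these sets. Apply Lemma 1 with $\beta_1=\beta_2=2\eta$ and $y$ a large multiple of $\eta^{3/2}$, and take a union bound.

From now on we condition on the original spikes in the frame. For each fixed $D$, the process $\Pi'$ satisfies $\Omega_P$ except with probability exponentially small in $k$. It then satisfies $\Omega_B$ for every $B\subset P$.

(c) There are $e^{O(k)}$ pairs $A,B\subset P$. Lemma 1, with $D$ arbitrarily small and $y=\sqrt D$, gives $Z(A,B)=o(k)$ for all of them. Each $\Gamma(A,B)$ is Gaussian with variance $O(1)$, so all are $O(\sqrt k)$.

(d) Let $A\subset P^c$ have size at most $\lceil k/L\rceil$, and let $B\subset\{j:s_j\in[m,m+1)\}$. There are at most $e^{Ck}$ such pairs for each $m$. Apply Lemma 1 with $D=1$, $\beta_1=2/L$, $\beta_2=2$, and $y$ a large multiple of $1/L$.

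(e) Write $\hat x=\hat x(\sigma)$. By (a),

$$\hat X:=k^{-1}\sum\hat x_j=X_0+O(\eta),\qquad\hat Q:=k^{-1}\sum\hat x_j^2=\|\psi\|^2+O(\eta).$$

Define

$$Y(s)=\frac1k\sum_j\hat x_j\sum_{s'\in\Pi_j'}W(s-s'),\qquad Y_2(s)=\frac1{k^2}\sum_j\hat x_j^2\sum_{s'\in\Pi_j'}\Delta(s-s')^2,$$

and $\bar Y=Y-f\bar w\hat X$, which is centered. Given $(\Pi_j')_{j\in P}$, the variables $(Z\hat x)_i$ with $i\notin P$ are independent copies of

$$\sum_{s\in\Pi_i'}\big(Y(s)+\sqrt{Y_2(s)}\,g_s\big)-fn\bar w\hat X.$$

Their mean is $f\int\bar Y$ and their variance is $\mathcal V=f\int(Y^2+Y_2)$. Bernstein's inequality gives

$$f\!\int\!\bar Y=\frac{f\bar w}k\sum_j\hat x_j(|\Pi_j'|-n)=o(1),\qquad f\!\int\!Y_2=(1+o(1))\frac nN\|\Delta\|^2\hat Q,$$

as well as $\sup|Y|=O(f+k^{-1}\log N)=o(1/L)$ and $\sup Y_2=o(1/L^2)$.

We have $\mathrm E\bar Y^2=\|W\|^2\hat Q/N$. With $p=\lceil\log N\rceil$, Bernstein's inequality shows that the integral of $\bar Y^2$ over a cell has $L^p$ norm $O(p/k)$. These integrals split into at most five families, each consisting of independent variables. By the Marcinkiewicz–Zygmund and Markov inequalities, outside probability $N^{-3}$, the quantity $f\int\bar Y^2$ differs from its mean by

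$$O\big(f\sqrt T\,p^{3/2}/k\big)=O\big(p^{3/2}/\sqrt k\big)=o(1/L).$$

Since $f\int Y^2=nf^2\bar w^2\hat X^2+f\int\bar Y^2+o(f)$, equation (A1) yields $2L\mathcal V=\lambda^2+O(\eta)$.

The supremum bounds and Campbell's formula give, conditionally, $L^{-1}\log\mathrm Ee^{DL(Z\hat x)_i}=D^2L\mathcal V/2+o(1)$ for each real $D$. By Gärtner–Ellis, applied along subsequences, the probability of exceeding $y>0$ is $f^{y^2/(2L\mathcal V)+o(1)}$. The two counts in (e) are thus binomial, with means $o(k)$ and much larger than $k$ respectively. Chernoff bounds finish the proof. ∎

The rest of the argument is deterministic on the event of Lemma 2. By (a), a sum $k^{-1}\sum_{j\in P}\varphi(s_j)$ equals the integral of $\varphi$ over the frame up to $o(1)$, uniformly over $\varphi$ with bounded supremum and variation.

### 3. Potentials during replay

The ideal signal of a neuron that is due after a time $d$ is

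$$\Phi(d)=\int W(d+y)\psi(y)\,dy.$$

We have $\Phi(0)=S$, and $\Phi$ is nonincreasing on $[0,\infty)$. Since $W\le W_+$ and $\psi(y)\le e^{-ay}$, we also have $\Phi(d)\le e^{ad}$ for all $d$.

The derivative $\Phi'$ is uniformly Lipschitz. Moreover $\Phi'(0)=-\int W_+\psi'<0$, because $W_+$ is a positive mixture of indicators of intervals $(0,y]$. Fix $d_0\le1$ and $c_1>0$ such that $\Phi'\le-2c_1$ on $[-d_0,d_0]$.

Given a phase $c$, we choose a frame containing $c+[-H-3,2H+3]$ and shift the stored times so that $c=0$. Define

$$M(s,t)=k^{-1}\sum_{j\in P}W(s-s_j)x_j(t).$$

The refractory period gives $|x_j|,|\dot x_j|\le C$, and hence $|\partial_tM|\le C$. Dots denote right derivatives.

**Lemma 3.** *Suppose that a cue, followed by any spikes respecting the refractory period, is $(4\eta,\zeta)$-faithful on $[-H,t_1]$, where $0\le t_1\le2H$. There is a set $E_1\supset E_*$ with $|E_1|\le2\eta k$ such that the following hold for $0\le t\le t_1$.*

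*(i) For $i\in P\setminus E_1$, $q_i(t)=M(s_i,t)+O(\gamma)=\Phi(s_i-t)+O(\zeta)$.*

*(ii) For $i\notin P\cup E_1$, $q_i(t)=(Z\hat x(\sigma))_i+O(\zeta)\le\lambda+C\zeta$, where $\sigma$ is a grid point within $\zeta$ of $t$ that does not depend on $i$.*

*(iii) If $t-d_0\le s\le s'\le t+d_0$, then $M(s,t)-M(s',t)\ge c_1(s'-s)-C\gamma$.*

*(iv) $X(t)=X_0+O(\zeta)$ and $\dot X(t)=O(\zeta)$.*

*Proof.* Let $E$ be the exceptional set together with $E_*$. Since $2\zeta<\rho$, a neuron $j\notin E$ has at most one spike in $[-H,t_1]$, and that spike is within $\zeta$ of $s_j$. Let $x^{\rm g}$ be the contribution of these spikes to $x$.

Let $x^{\rm m}_j=\hat x_j$ if $j\in E$, or if $s_j<-H+\zeta$ and $j$ has no spike in $[-H,t_1]$. Let $x_j^{\rm m}=0$ otherwise. Define $x^{\rm b}$ and $e$ by

$$x=x^{\rm g}+x^{\rm b},\qquad x^{\rm g}=\hat x+e-x^{\rm m}.$$

The vector $x^{\rm b}$ comes from $E$ and from spikes before $-H$. Since $e^{-aH}\le\eta$, the vectors $x^{\rm b},x^{\rm m}$ and their derivatives have supremum norm at most $C$ and $\ell^1$ norm at most $C\eta k$. Faithfulness gives

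$$|e_j(t)|\le C\zeta e^{-a|t-s_j|},\qquad|\dot e_j(t)|\le C\zeta e^{-a|t-s_j|}+C\,\mathbf 1\{|t-s_j|\le\zeta\}.\tag{A3}$$

Summing over $j$ proves (iv). It also gives

$$M(s,t)=\Phi(s-t)+k^{-1}\sum_jW(s-s_j)e_j(t)+O(\eta).$$

The middle term is $O(\zeta)$. Since $W$ has bounded variation, it changes by at most $C\zeta|s-s'|+o(1)$ between $s$ and $s'$. This proves (iii) and the second equality in (i).

To control suprema over time we use

$$\sup_{[t',t'']}|y_i|\le|y_i(t')|+\int_{t'}^{t''}|\dot y_i|\,dt\tag{A4}$$

and the triangle inequality. By Lemma 2(b), the vector with entries $\sup_t(|(\bar Jx^{\rm b})_i|+|(Zx^{\rm m})_i|)$ has $\|\cdot\|_{(\eta k)}$ norm at most $CH\sqrt\eta\le\gamma$. So fewer than $\eta k$ of its entries exceed $\gamma$. By Lemma 2(c), $\sup_t(|(Zx^{\rm g})_i|+|(\Gamma x^{\rm g})_i|)\le\gamma$ for all but $o(k)$ neurons in $P$. With (A2), this proves (i).

On the times whose nearest grid point is $\sigma$, the vector $\tilde e(t)=\hat x(t)+e(t)-\hat x(\sigma)$ satisfies $|\tilde e_j|\le C\zeta e^{-a|\sigma-s_j|}$ and $|\dot{\tilde e}_j|\le Ce^{-a|\sigma-s_j|}$. By (A4) and Lemma 2(d), $\sup|(Z\tilde e)_i|\le C\zeta$ for all but $k/L$ neurons outside $P$. The number of grid points does not depend on $N$. Equation (A2) and Lemma 2(e) now give (ii). We let $E_1$ consist of $E_*$ and all the neurons excluded in the last two paragraphs. ∎

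The functions $q_i$ and $M$ are Lipschitz in $t$, with a constant depending only on the network. Hence (i)–(iii) persist up to a time $t_2=t_1+\Delta t$, capped at the final time considered, where $\Delta t>0$ does not depend on $t_1$. To prove faithfulness on a long interval, it is therefore enough to deduce faithfulness up to $t_2$ from (i)–(iii) on $[0,t_2]$. We call this the *continuation step*.

When $\kappa<1$ we have $\lambda<S$. Fix $0<d_1\le d_0/4$ so small that $\theta:=\Phi(d_1)$ exceeds both $\lambda$ and $e^{2ad_1}-1$.

**Lemma 4.** *Let $\kappa<1$. Suppose that (i), (ii) and $h\ge\theta$ hold on $[0,t_*]$. During this interval a neuron $i\notin E_1$ can fire only if $i\in P$, and only at times in $[s_i-2d_1,s_i+C]$. It cannot fire after an earlier spike at a time $t'\ge s_i-2d_1$.*

*Proof.* Neurons outside $P$ are silent by (ii). For $i\in P$, firing requires $\Phi(s_i-t)\ge\theta-C\zeta$, which gives the time interval. After a spike at $t'$, the assumption $R\ge1$ gives

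$$q_i(t)-Rz_i(t)\le e^{a(s_i-t)}-e^{-a(t-t')}+C\zeta\le e^{2ad_1}-1+C\zeta<\theta.\qquad∎$$

### 4. Proof of Theorem 1

For part (a) we have $\mu\to\infty$ and $I/\mu\to X_0$. Put $\zeta_1=\zeta^3$. We prove the following statement.

**Claim.** *Suppose that the activity is $(2\eta,\zeta_1)$-faithful on $[-H,0]$ with phase 0. Then it is $(4\eta,\zeta)$-faithful on $[-H,2H]$ with phase 0, and $(2\eta,\zeta_1)$-faithful on $[H,2H]$ with a phase $|c'|\le\zeta$. Each cell before time $2H$ contains at most $2k$ spikes.*

The conclusion at time $2H$ reproduces the hypothesis, so the claim can be iterated forever. For small $\eta$, this gives the persistence required for stability, with $\zeta'=\eta$.

Let $E_0$ be the initial exceptional set. We carry out the continuation step, assuming (i)–(iii) on $[0,t_2]$.

*Step 1: Waiting neurons.* Call $i\in P\setminus E_1$ *waiting* in either of two cases:

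- $s_i\ge H/2$;
- $i\notin E_0$, $s_i>-1$, and $i$ has no spike in $[-H,0]$.

Every waiting neuron has $s_i>-\zeta_1$. Let $t_i\in(0,\infty]$ be its first spike after time 0.

Some waiting neuron has $s_i\in(\zeta_1,2\zeta_1]$. It does not fire at time 0, so $h(0)\ge S-C\zeta>\theta$. Let $t_*\le t_2$ be the largest time such that, on $[0,t_*]$,

$$h(t)\ge\theta,\qquad\min(t_i,t)\le s_i+d_1\quad\text{for all waiting }i.\tag{A5}$$

We will show that both inequalities are strict at $t_*$, which forces $t_*=t_2$. Until then, all times are in $[0,t_*]$.

By Lemma 4 and the initial faithfulness, every spike after time 0 other than the $t_i$ belongs to a neuron of $E_0\cup E_1$. There are at most $C\eta Hk\le\gamma k$ such spikes.

If $i$ is waiting and $s_i-1\le t<t_i$, then $i$ has been silent for a time at least $H/2-1$. It is not refractory, and $Rz_i\le\gamma$. By continuity,

$$q_i(t)\le h(t)+\gamma\quad(s_i-1\le t\le t_i),\qquad q_i(t_i)\ge h(t_i).\tag{A6}$$

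*Step 2: Order of firing.* Let $i,j$ be waiting, with $t_j\le\min(t_i,t_*)$ and $s_j>s_i$. By (A5) and Lemma 4, $t_j-d_1\le s_i<s_j\le t_j+2d_1$. By (A6), $q_i(t_j)\le q_j(t_j)+\gamma$. Hence (i) and (iii) give $s_j-s_i\le C\gamma$.

Let $kQ(t)$ be the total number of spikes in $(0,t]$. Let $k\nu(s)$ be the number of waiting neurons with $s_i\le s$. It follows that the jumps of $Q$ are at most $C\gamma$, and that

$$t\le t_i\ \Rightarrow\ Q(t)\le\nu(s_i)+C\gamma,\qquad t\ge t_i\ \Rightarrow\ Q(t)\ge\nu(s_i)-C\gamma.\tag{A7}$$

By Lemma 2(a), $\nu(s_i)=s_i+O(\zeta_1)$. For $s\ge1$ in the frame, $\nu(s)-s$ is constant up to $O(\gamma)$.

*Step 3: The feedback does not overshoot.* Put $V=\dot X$. We show that if $V\ge\gamma$ on $[t',t'']$, then $Q(t'')-Q(t')\le C\gamma$.

Suppose $t_i\in(t',t'']$. Then

$$h(t')+\mu\gamma(t_i-t')\le h(t_i)\le q_i(t_i)\le C.$$

Since $h(t')\ge0$ and $\mu\to\infty$, we get $t_i-t'=o(1)$. The same display, with (i) and (A6), then gives $M(s_i,t')=h(t')+O(\gamma)$. Also $|s_i-t'|\le d_0$. By (iii), all such $s_i$ lie in an interval of length $C\gamma$, which proves the assertion.

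*Step 4: Regulation of the rate.* The form of $\psi$ gives the exact equation

$$dV=(b-a)\big(dQ-X\,dt/X_0\big)-(a+b)V\,dt.\tag{A8}$$

Since $h\ge0$, we have $X\ge X_0-\gamma$. Part (iv) of Lemma 3, with tolerance $\zeta_1$, gives $X(0)=X_0+O(\zeta_1)$ and $V(0)=O(\zeta_1)$.

We first bound $V$ from above. If $V(t)>\gamma$, let $[t',t]$ be the maximal interval ending at $t$ on which $V\ge\gamma$. Step 3 and (A8) give

$$V(t)\le V(t')+C\gamma-\tfrac12(b-a)(t-t').$$

If $t'>0$, then $V(t')\le C\gamma$ by the bound on the jumps of $Q$. If $t'=0$, then $t<1$. Thus $V\le C\zeta_1$ always, and $V\le C\gamma$ for $t\ge1$.

Next we bound $X$ from above. Let $t'$ be the last of the times $t_i$ in $(0,t]$, or 0 if there is none. If $t'>0$, then $h(t')\le C$, so $X(t')\le X_0+\gamma$. Solving (A8) from $t'$ gives

$$X(t)\le X(t')\Psi(t-t')+C\max\{V(t'),0\}+C\gamma,\qquad\Psi(y)=\frac{be^{-ay}-ae^{-by}}{b-a}.$$

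The function $\Psi$ decreases strictly from 1. Since $X(t)\ge X_0-\gamma$, we must have $t-t'<1$. Hence $|X-X_0|\le C\zeta_1$ always, and $|X-X_0|\le C\gamma$ for $t\ge2$.

Finally, these bounds give $dV\ge-C\,dt$. For $0<y\le t$ it follows that

$$V(t)\ge\frac{X(t)-X(t-y)}y-Cy.$$

Taking $y=\sqrt{\zeta_1}$ gives $V\ge-C\sqrt{\zeta_1}$. For $t<\sqrt{\zeta_1}$ the same bound follows from $V(t)\ge V(0)-Ct$. Taking $y=\sqrt\gamma$ gives $V\ge-C\sqrt\gamma$ for $t\ge3$.

We now integrate (A8) and use $\gamma H\le\sqrt\gamma$. The result is

$$|Q(t)-t|\le C\sqrt{\zeta_1}\quad(t\ge0),\qquad Q(t)-t=\text{const}+O(\sqrt\gamma)\quad(t\ge3).\tag{A9}$$

*Step 5: Timing.* By (A7) and (A9), every waiting neuron satisfies $\min(t_i,t_*)\le s_i+C\zeta^{3/2}$. If $t_i\le t_*$, it also satisfies $t_i\ge s_i-C\zeta^{3/2}$. The second inequality in (A5) is therefore strict.

Some waiting neuron has $s_i\in[t_*+\zeta,t_*+2\zeta]$. It has not fired by time $t_*$, so (A6) gives $h(t_*)\ge S-C\zeta>\theta$. Thus $t_*=t_2$, and the activity is $(4\eta,\zeta)$-faithful on $[-H,t_2]$ with exceptional set $E_0\cup E_1$. This completes the continuation step, and we reach $t_2=2H$.

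By Lemma 4, a neuron outside $E_1$ that fires or is due in $[H,2H]$ has $s_i\ge H/2$, so it is waiting. Equation (A7) and the second part of (A9) give a constant $c'=O(\zeta^{3/2})$ such that, for these neurons,

$$\min(t_i,2H)+c'\le s_i+C\sqrt\gamma,\qquad t_i+c'\ge s_i-C\sqrt\gamma\quad\text{if }t_i\le2H.$$

Since $C\sqrt\gamma<\zeta_1$, the activity is $(2\eta,\zeta_1)$-faithful on $[H,2H]$ with phase $c'$. The bound on the cells follows from (A9), as at most $C\zeta_1k$ spikes occur at time 0. This proves the claim.

*Existence of accurate cues.* Let $\zeta'$ be small, and fix $w\ne1$ with $|w-1|\le\zeta'^2/4$. Apply Lemma 2 with a new $\eta$, small depending on $w$ and $\zeta'$. Let each $j\in P$ with $s_j\in[-H,0)$ fire at time $s_j/w$. We call this the *$w$-cue*. Its contribution to $X(t)$ for $t\ge0$ is

$$w\int_t^{t+H/w}\psi+o(1).\tag{A10}$$

By Lemma 2(b), fewer than $\eta k$ neurons have $q_i(0)>C/\sqrt\eta$. If $h(0)\to+\infty$, only these can fire at time 0, and the cue gives accuracy $\zeta'$. For $w>1$, equation (A10) shows that $h(0)\to+\infty$. Part (a) is proved.

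*Part (b).* Now $\lambda>S$. Suppose that some cue gives accuracy $\eta$ at time 1, and apply Lemma 3 with $t_1=1$. Some nonexceptional $j\in P\setminus E_1$ with $s_j\in[1/3,2/3]$ fires at a time $t\in(0,1)$. Hence $h(t)\le S+C\zeta$.

By Lemma 2(e) and (ii), at least $k/2$ nonexceptional neurons outside $P$ have $q_i(t)\ge\lambda-C\zeta$. By faithfulness they have no spike in $[-H,1]$. They are therefore not refractory and have $u_i(t)>0$, which is a contradiction.

If $\kappa=\infty$, multiply all potentials by $\vartheta=(2n_C/n)^{1/2}\to0$. This leaves the spikes unchanged. The scaled windows satisfy (A1) with $\lambda=\sqrt2S$, and the signal becomes $\vartheta S$. Lemmas 1 and 2 and parts (i) and (ii) of Lemma 3 use only (3), (A1), and upper bounds on the windows and their variation. The same contradiction follows. ∎

### 5. Proof of Theorem 2

Pass to a subsequence along which $\mu\to-\bar\mu$, with $\bar\mu\in[0,\infty]$. We must show that $\bar\mu<\infty$ and $S'(v)\le0$.

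*Step 1: The drive.* Stability provides runs with accuracy $\eta$ at time 1. Choose $j$ and $t$ as in the proof of Theorem 1(b). This is the first spike of $j$ since time $-H$, so $u_j(t)=0$ by continuity. Lemma 3 gives $h(t)=S+O(\zeta)$ and $X(t)=X_0+O(\zeta)$. Since $\zeta$ is arbitrary and $I$ is deterministic,

$$I=\mu X_0-S+o(1+|\mu|).\tag{A11}$$

*Step 2: A large excess of LTP.* Suppose $\bar\mu=\infty$. Take the $\zeta'$ that guarantees accuracy $1/4$, and use a $w$-cue with $w<1$. By (A10) and (A11), $h(0)\to+\infty$, so this cue gives accuracy $\zeta'$.

Accuracy $1/4$ at time 1 implies that between $k/5$ and $Ck$ neurons fire in $[0,1]$. In particular $\|x\|_1+\|\dot x\|_1\le Ck$ there. By Lemma 2(b) and (A4), all but $\eta k$ neurons have $q_i\le C/\sqrt\eta$ throughout $[0,1]$.

Up to the first free spike of one of these neurons, (A10) gives $X\le wX_0+C\eta$, so $h\to+\infty$. Hence none of them fires. At most $\eta k$ neurons fire in $[0,1]$, which is a contradiction.

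*Step 3: An unstable wave.* Now let $\bar\mu<\infty$, and allow constants to depend on $\bar\mu$. Suppose $S'(v)>0$. In rescaled time this means $\int yW_+(y)\psi'(y)\,dy<0$. We look for firing times $s+\phi(s)$ that solve

$$\int_0^\infty(W_+(y)+\bar\mu)\big\{\psi\big(y+\phi(s)-\phi(s-y)\big)-\psi(y)\big\}\,dy=0.\tag{A12}$$

The linearization at $\phi=0$ multiplies $e^{rs}$ by

$$\chi(r)=\int_0^\infty(W_+(y)+\bar\mu)\psi'(y)(1-e^{-ry})\,dy.$$

We have $\chi(0)=0$, $\chi'(0)=\int yW_+\psi'-\bar\mu X_0<0$, and $\chi(\infty)=\int W_+\psi'>0$. Let $r$ be the largest positive zero of $\chi$. The numbers $\chi(lr)$, $l\ge2$, are bounded and bounded away from zero.

Consider the Banach algebra of series $\phi(s)=\sum_{l\ge1}\phi_le^{lr(s-2)}$ with norm $\sum|\phi_l|$. Read $\psi$ as the entire function $e^{-ay}-e^{-by}$. The left side of (A12) is then an analytic map of this algebra into itself. Its derivative at zero is the multiplier $\chi(lr)$, and its first coefficient is $\chi(r)\phi_1=0$. The implicit function theorem gives a solution of norm $O(|\phi_1|)$ for every small $\phi_1\ne0$.

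Choose $\phi_1$ so small that $|\phi|,|\phi'|\le\zeta/4$ on $(-\infty,1]$. The arguments of $\psi$ in (A12) are then positive, so (A12) holds for the true kernel when $s\le1$. The function $\phi$ is analytic, nonconstant, and tends to zero at $-\infty$. Let $10\zeta_2>0$ be its oscillation on $[-2,-1]$.

*Step 4: The network follows the wave.* Take the $\zeta'$ that guarantees accuracy $\zeta_2$. Choose $t_0\ge3$ so large that

$$\tau(s)=s+\phi(s-t_0)$$

satisfies $|\tau(s)-s|\le\zeta'/2$ for $s\le1$. Extend $\tau$ with slope 1 beyond $t_0+1$. Then choose $\eta$ small depending on $t_0$, $\zeta'$ and $\zeta_2$. Put $\tau_j=\tau(s_j)$. As a cue, let every $j\in P$ with $\tau_j<0$ fire at $\tau_j$.

Spikes at time 0 do not affect $x(0)$, so we may start by applying Lemma 3 to the cue alone. We carry out the continuation step with $t_2\le t_0$. Define

$$\Sigma(t)=\gamma+\sup_{0\le t'\le t}\frac1k\sum_j\big|x_j(t')-\mathbf 1_{j\in P}\,\psi(t'-\tau_j)\big|.$$

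This function is continuous, and $\Sigma(0)=\gamma$. Let $t_*\le t_2$ be the largest time with $\Sigma(t_*)\le\sqrt\gamma$. On $[0,t_*]$ we have $X=X_0+O(\zeta)$. By (A11), $h=S+O(\zeta)>\theta$, so Lemma 4 applies.

If $i\in P\setminus E_1$ has not fired before time $t$, then (i) and (A11) give $u_i(t)=U(s_i,t)+O(\Sigma(t))$, where

$$U(s,t)=\int\big(W(s-s')+\bar\mu\big)\psi\big(t-\tau(s')\big)\,ds'-S-\bar\mu X_0.$$

By (A12), $U(s,\tau(s))=0$ for $s\le t_0+1$. For $|t-s|\le d_0$ we have $\partial_tU=-\Phi'(s-t)+O(\zeta)\ge c_1$.

Consider a neuron $i\in P\setminus E_1$ with $\tau_i\ge0$. If it fires at a time $t<\tau_i$, then $u_i(t)\ge0$ gives $\tau_i-t\le C\Sigma(t)$. If it is still silent at a time $t\in(\tau_i,\tau_i+d_1]$, then $u_i(t)<0$ gives $t-\tau_i\le C\Sigma(t)$. In particular it is never more than $C\sqrt\gamma$ early or late. Consequently

$$|x_i(t)-\psi(t-\tau_i)|\le C\,\Sigma\big(\min\{t,\tau_i+C\sqrt\gamma\}\big)\,\mathbf 1\{\tau_i\le t+C\sqrt\gamma\}.$$

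By Lemma 4, the other neurons outside $E_1$ contribute nothing to $\Sigma$. Those in $E_1$ contribute $O(\eta)$. Summing with Lemma 2(a) and using $\Sigma\le\sqrt\gamma$, we obtain

$$\Sigma(t)\le C\gamma+C\int_0^t\Sigma(t')\,dt'.$$

Gronwall's inequality gives $\Sigma\le C\gamma e^{Ct_0}<\sqrt\gamma$. Thus $t_*=t_2$, the activity remains $(2\eta,\zeta)$-faithful, and the continuation reaches $t_0$. Up to that time, all neurons outside $E_1$ follow the times $\tau_i$ to within $C\sqrt\gamma$. In particular the cue gives accuracy $\zeta'$ at time 0, with phase 0.

*Step 5: Contradiction.* Stability now requires accuracy $\zeta_2$ at time $t_0$, with a phase $|c|\le\zeta_2(1+t_0)$. For each $y\in[-2,-1]$, about $2\zeta_2k$ neurons have $|s_i-t_0-y|\le\zeta_2$. One of them is nonexceptional and outside $E_1$. Its only stored spike in the frame is $s_i$, and it fires within $C\sqrt\gamma$ of $s_i+\phi(s_i-t_0)$. Faithfulness therefore gives $|\phi(y)+c|\le2\zeta_2$.

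The oscillation of $\phi$ on $[-2,-1]$ is then at most $4\zeta_2$, whereas it equals $10\zeta_2$. Hence $S'(v)\le0$. ∎

## References

[1] H. Markram, J. Lübke, M. Frotscher and B. Sakmann, Science **275**, 213 (1997).

[2] G. Q. Bi and M. M. Poo, J. Neurosci. **18**, 10464 (1998).

[3] W. Gerstner, R. Ritz and J. L. van Hemmen, Biol. Cybern. **69**, 503 (1993).

[4] M. Yoshioka, Phys. Rev. E **65**, 011903 (2002).

[5] S. Song, K. D. Miller and L. F. Abbott, Nat. Neurosci. **3**, 919 (2000).

[6] N. Matsumoto and M. Okada, Neural Comput. **14**, 2883 (2002).

[7] N. Matsumoto and M. Okada, Phys. Rev. E **68**, 061914 (2003); cond-mat/0208079.

[8] N. Matsumoto and M. Okada, *Impact of deviation from precise balance of spike-timing-dependent plasticity*, cond-mat/0211503.

[9] S. Scarpetta and A. de Candia, *Information capacity of a network of spiking neurons*, arXiv:1906.05584.

[10] H. Aguettaz and H.-A. Loeliger, *Continuous-time neural networks can stably memorize random spike trains*, arXiv:2408.01166.

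[11] P. Murer and H.-A. Loeliger, *Online memorization of random firing sequences by a recurrent neural network*, arXiv:2001.02920.

[12] V. Gripon, J. Heusel, M. Löwe and F. Vermet, *A comparative study of sparse associative memories*, arXiv:1512.08892.

[13] M. V. Tsodyks and M. V. Feigel'man, Europhys. Lett. **6**, 101 (1988).

[14] P. Dayan and D. J. Willshaw, Biol. Cybern. **65**, 253 (1991).

[15] G. Chechik, I. Meilijson and E. Ruppin, Neural Comput. **13**, 817 (2001).

[16] C. M. Newman, Neural Networks **1**, 223 (1988); J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).

[17] D. Golomb and G. B. Ermentrout, Proc. Natl. Acad. Sci. USA **96**, 13480 (1999); Phys. Rev. Lett. **86**, 4179 (2001).

[18] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996); M. Boerlin, C. K. Machens and S. Denève, PLoS Comput. Biol. **9**, e1003258 (2013).

[19] J. F. C. Kingman, *Poisson Processes* (Oxford, 1993); S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013); A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).
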